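# THE CONVERGENCE PATTERN OF A GLOBALIZED NEWTON METHOD AT GENERIC CRITICAL SOLUTIONS, WITHOUT EXCLUDED STARTING POINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Extrapolation and overrelaxation of the Newton method at a singular solution rely on a pattern: linear convergence with ratio 1/2 along a null direction of the Jacobian. This pattern is known for starting points in certain starlike domains, which the iterates of a globalized method need not enter. We remove this restriction for a linesearch Newton method with a Levenberg–Marquardt safeguard and a vanishing random perturbation of the first trial stepsize.

Consider a singular solution of any corank of a sufficiently smooth system, with second derivative in an explicit open set of full measure (such solutions are isolated). For every starting point, almost surely, a sequence accumulating at this solution converges to it, ultimately takes Newton steps without backtracking, and either has the pattern or converges quadratically. In the first case, extrapolation accelerates convergence. An overrelaxed version, which does not try to identify the pattern, has R-order greater than one. For corank at most two, no randomization is needed.

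For nonisolated solutions, the same alternative is proved under a 2-regularity condition, for convergent sequences with no limit direction in a certain cone. Examples show that the alternative fails for the usual gradient safeguard and, in corank three, for unit first trial stepsizes.

**Key words:** Nonlinear equation; Newton method; singular solution; critical solution; 2-regularity; linesearch; extrapolation; overrelaxation.

**AMS subject classifications:** 65H10, 65H20.

## 1 Introduction

We consider the equation

$$\Phi(u)=0, \tag{1.1}$$

with a smooth mapping $\Phi:\mathbb R^p\to\mathbb R^p$. A solution $\bar u$ is singular if its corank $m=\dim\ker\Phi'(\bar u)$ is positive. The Newton direction $v^k$ at an iterate $u^k$ is defined by

$$\Phi(u^k)+\Phi'(u^k)v=0. \tag{1.2}$$

Griewank [7] showed that, under a 2-regularity assumption, the Newton method converges to a singular solution from a large starlike domain of starting points. The error is asymptotically halved at each step and aligns with one null direction of $\Phi'(\bar u)$. Solutions with this property are critical, meaning that they violate the local Lipschitzian error bound [9]. The pattern suggests doubling the Newton step, either in an auxiliary sequence (extrapolation) or occasionally in the main one (overrelaxation); see [8].

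Fischer, Izmailov, and Solodov proved in [6] that a linesearch preserves the pattern, again for starting points in a starlike domain. In [5] they combined both accelerations with a globally convergent algorithm and observed a gain in experiments. Two questions remain.

First, the global and the local theories do not meet. Nothing forces a sequence that starts far away and converges to $\bar u$ to enter the starlike domain. This gap is real. Example 5.1 below has a solution satisfying all the assumptions of [5, 6], to which the safeguarded algorithm of [5] converges sublinearly from an open set, without taking a single Newton step.

Second, overrelaxation is switched on in [5] by a heuristic test for the pattern. Since such a test can err, a full justification of globalized overrelaxation was regarded there as hardly possible.

We answer both questions for a modified linesearch algorithm, at singular solutions of any corank with generic second derivative. The starting point is arbitrary. Almost surely, a sequence accumulating at such a solution converges to it, and either has Griewank's pattern or converges quadratically (Theorem 4.2). If the doubled step is taken whenever it gives a markedly smaller residual, convergence has R-order greater than one (Theorem 4.3). For $m\le2$ these results are deterministic. For larger $m$, randomization can be traded for extra Jacobian evaluations (Remark 4.1).

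Generic singular solutions are isolated. Theorem 4.1 also covers nonisolated ones, but then includes a third possibility, a limit direction in which the second derivative degenerates. We do not analyze that case further.

The main idea concerns iterates near the directions excluded by the classical theory. There the Newton step can deviate strongly from the pattern, but only along an approximate null vector of a reduced Jacobian. Generically, the plane spanned by the error and this vector contains directions of 2-regularity. For most stepsizes, a large deviation therefore carries the iterate into a region where no further large deviation can occur. Small deviations are summable and do not affect the pattern.

Regarding related work, domains of convergence for the Newton method and its variants are studied in [2, 3, 4, 7, 9, 12], and these domains are not full neighborhoods. Yamagishi [17] described a Cantor family of curves of quadratically convergent starting points at a multiple root of rank one in $\mathbb C^2$. Local superlinear convergence is attainable by other means, such as deflation [11], which uses higher derivatives, or the homotopy endgame of [10] for corank one. Our safeguard is the trust-region form of the Levenberg–Marquardt direction [13]. Random relaxation of the Newton step was used in [14] for polynomials in one complex variable. We know of no earlier result establishing the pattern in arbitrary corank without restricting the starting point.

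Section 2 recalls the known results and introduces our assumption. Section 3 presents the algorithm and its global convergence. Section 4 contains the main results, and Section 5 shows by examples why the modifications and assumptions are needed.

## 2 Preliminaries

All norms are Euclidean, and $s_{\min}$ denotes the least singular value. Whenever a singular solution $\bar u$ is discussed, we assume the following.

**(S)** $\Phi$ is continuously differentiable on $\mathbb R^p$, twice differentiable near $\bar u$, and $\Phi''(u)-\Phi''(\bar u)=O(\|u-\bar u\|)$.

The mapping $\Phi$ is *2-regular* at $\bar u$ in a direction $v$ if $\operatorname{im}\Phi'(\bar u)+\Phi''(\bar u)[v,\ker\Phi'(\bar u)]=\mathbb R^p$. A sequence converging to $\bar u$ *has the pattern* if

$$\frac{\|u^{k+1}-\bar u\|}{\|u^k-\bar u\|}\to\frac12,\qquad \frac{u^k-\bar u}{\|u^k-\bar u\|}\to\bar v\in\ker\Phi'(\bar u). \tag{2.1}$$

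The following combination of [7, Theorem 6.1] and [6, Theorem 1] is quoted for comparison only.

**Theorem 2.1** *Assume (S), and let $\Phi$ be 2-regular at the singular solution $\bar u$ in some direction from $\ker\Phi'(\bar u)$. Then there is a set containing an initial segment of every ray from $\bar u$ whose direction lies in a certain open dense set, such that Newton sequences starting in it have the pattern. On a set of the same kind, the Armijo linesearch for $\|\Phi(\cdot)\|$ with parameter $\sigma<3/4$ ultimately accepts the unit stepsize.*

Define the cone

$$T=\{a\in\ker\Phi'(\bar u)\mid \Phi''(\bar u)[a,a]\in\operatorname{im}\Phi'(\bar u)\}.$$

Our regularity assumption is the following.

**(R)** If $a\in\ker\Phi'(\bar u)\setminus T$, $b\in\ker\Phi'(\bar u)\setminus\{0\}$, and $\Phi''(\bar u)[a,b]\in\operatorname{im}\Phi'(\bar u)$, then $\Phi$ is 2-regular at $\bar u$ in some direction from $\operatorname{span}\{a,b\}$.

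Such $a$ and $b$ are linearly independent, because $a\notin T$. Hence, *for $m\le2$, condition (R) follows from the assumption of Theorem 2.1.*

Translations in $u$, and orthogonal transformations of the variables and of the equations, do not affect the algorithm below. We may thus take $\bar u=0$ and write $u=(x,z)$ and $\Phi=(F,f)$ according to $\mathbb R^p=\mathbb R^{p-m}\times\mathbb R^m$, so that

$$F'(0)=(A\ \ 0),\qquad f'(0)=0,$$

with $A$ nonsingular. If $m=p$, then $x$ and $F$ are absent. We identify $z$ with $(0,z)$ and set

$$Q(z)=\tfrac12f''(0)[z,z],\qquad J(z)=\det Q'(z).$$

Then $Q'(a)b=Q'(b)a$, $Q'(a)a=2Q(a)$, and $T=Q^{-1}(0)$. Moreover, 2-regularity in the direction $z$ means that $J(z)\ne0$.

**Proposition 2.1** *For every $m\ge1$, the quadratic mappings $Q:\mathbb R^m\to\mathbb R^m$ for which $T=\{0\}$ and (R) holds form an open set of full measure.*

**Proof.** The complement consists of those $Q$ for which there are unit vectors $a,b$ with $Q'(a)b=0$ and $J=0$ on $\operatorname{span}\{a,b\}$. Here $b=\pm a$ corresponds to $Q(a)=0$. This set is closed and semialgebraic, so it suffices to show that it has positive codimension.

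The equality $Q(a)=0$ imposes $m$ linear conditions, while $a$ has $m-1$ parameters. This settles the case $b=\pm a$.

Now fix independent $a,b$ and complete them to a basis by $c_3,\dots,c_m$. The equality $Q'(a)b=0$ imposes $m$ linear conditions. Under them, $J(sa+tb)$ is a nonzero constant multiple of

$$st\,\det\big(Q(a),\,Q(b),\,sQ'(a)c_3+tQ'(b)c_3,\,\dots,\,sQ'(a)c_m+tQ'(b)c_m\big).$$

The vectors $Q(a),Q(b),Q'(a)c_i,Q'(b)c_i$ are independent coordinates of $Q$. The determinant can vanish identically in two ways. One is linear dependence of $Q(a)$ and $Q(b)$, which has codimension $m-1$. The other, for $m\ge3$, is singularity of the square pencil of order $m-2$ obtained by factoring out their span. Pairs of $n\times n$ matrices with $\det(sM_1+tM_2)\equiv0$ have codimension $n+1$ [15], so this also has codimension at least $m-1$.

The total is at least $2m-1$, while $(a,b)$ has $2m-2$ parameters. ∎

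## 3 The globalized algorithm

The algorithm of [5] uses the Newton direction if it exists and satisfies

$$\|v^k\|\le\max\{C,\|\Phi(u^k)\|^{-\tau}\}, \tag{3.1}$$

where $C,\tau>0$. Otherwise it takes a gradient step for $\frac12\|\Phi\|^2$. In both cases it performs Armijo backtracking from the unit stepsize. We change the length test, the safeguard direction, and the first trial stepsize.

**Algorithm 3.1** Fix $C>0$, $\kappa\in(0,1/2)$, $\varepsilon\in[0,1/2]$, $\sigma\in(0,3/4)$, $\theta\in(0,1)$, and $u^0\in\mathbb R^p$. For $k=0,1,\dots$, do the following.

1. If $(\Phi'(u^k))^{\mathsf T}\Phi(u^k)=0$, stop. Otherwise set
$$\varphi_k=\|\Phi(u^k)\|,\qquad \ell_k=1+\varphi_k^{-\kappa},\qquad \Delta_k=C\ell_k\sqrt{\varphi_k}.$$

2. If $\Phi'(u^k)$ is nonsingular and the solution of (1.2) has norm at most $\Delta_k$, take it as $v^k$. Otherwise, take as $v^k$ a solution of norm $\Delta_k$ of
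$$\text{minimize }\|\Phi(u^k)+\Phi'(u^k)v\|\quad\text{subject to }\|v\|\le\Delta_k. \tag{3.2}$$
Set $\pi_k=\varphi_k-\|\Phi(u^k)+\Phi'(u^k)v^k\|$.

3. If $\|\Phi(u^k+v^k)\|\le\min\{\varphi_k-\sigma\pi_k,\ \varphi_k^{3/2}\}$, set $\alpha_k=1$ and go to Step 5.

4. Draw $\xi_k$ uniformly from $[1-\varepsilon/\ell_k,1]$. Let $\alpha_k$ be the first of the numbers $\alpha=\xi_k,\theta\xi_k,\theta^2\xi_k,\dots$ satisfying
$$\|\Phi(u^k+\alpha v^k)\|\le\varphi_k-\sigma\alpha\pi_k. \tag{3.3}$$

5. Set $u^{k+1}=u^k+\alpha_kv^k$, and define the extrapolated point $\hat u^{k+1}=u^k+2v^k$.

The *overrelaxed version* instead sets $u^{k+1}=\hat u^{k+1}$ whenever

$$\|\Phi(\hat u^{k+1})\|\le\|\Phi(u^k+\alpha_kv^k)\|/\ell_k. \tag{3.4}$$

The safeguard direction in Step 2 exists. Indeed, if (3.2) has an interior solution and the Newton direction is not taken, then $\Phi'(u^k)$ is singular, and adding a null vector gives a solution on the boundary. In both cases of Step 2, $v^k$ solves (3.2).

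Ties are broken by a fixed measurable rule, and $\xi_k$ is uniform conditionally on the past. For $\varepsilon=0$ the algorithm is deterministic. We say that an iteration *backtracks* if Step 4 is reached and rejects $\xi_k$.

The global convergence properties are those of [5, Theorem 3.1].

**Theorem 3.1** *Let $\Phi$ be continuously differentiable. Both versions of Algorithm 3.1 are well defined, and every accumulation point $u^*$ of their iterates satisfies $(\Phi'(u^*))^{\mathsf T}\Phi(u^*)=0$. If Newton directions are used along a subsequence converging to $u^*$, then $\Phi(u^*)=0$.*

**Proof.** If the algorithm does not stop, then $\pi_k>0$. By convexity of the norm,

$$\|\Phi(u^k+\alpha v^k)\|\le\varphi_k-\alpha\pi_k+o(\alpha), \tag{3.5}$$

uniformly for bounded $u^k$ and $v^k$. Thus Step 4 terminates. Since $\varphi_{k+1}\le\varphi_k-\sigma\alpha_k\pi_k$, we have $\alpha_k\pi_k\to0$.

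Consider a subsequence converging to $u^*$ with $\Phi(u^*)\neq0$. Along it, $v^k$ is bounded, and $\pi_k$ tends to the corresponding quantity $\pi^*$ at $u^*$, by continuity of the optimal value of (3.2). If $\pi^*>0$, then (3.5) keeps $\alpha_k$ away from zero along the subsequence, a contradiction.

So $\pi^*=0$. This means that $v=0$ solves (3.2) at $u^*$, which is the claimed stationarity. Newton directions give $\pi_k=\varphi_k\ge\|\Phi(u^*)\|$, so they occur only finitely often in this subsequence. ∎

Near a nonsingular solution, the Newton direction passes the tests in Steps 2 and 3, and both versions converge quadratically.

## 4 Convergence pattern, extrapolation, and overrelaxation

Throughout this section, $\bar u$ is a solution of corank $m\ge1$, (S) holds, and

$$\kappa\le\frac1{100m},\qquad \beta=\frac1{6m}.$$

The choice $\kappa=1/(100p)$ requires no knowledge of $m$. We have not tried to optimize the exponents.

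**Theorem 4.1** *Assume (R), and let $\varepsilon>0$ or $m\le2$. For every $u^0\in\mathbb R^p$, the following holds almost surely, and always if $m\le2$. If Algorithm 3.1 generates an infinite sequence converging to $\bar u$, then one of these cases occurs.*

*(a) For all large $k$, the Newton direction is used without backtracking, so that $\alpha_k\to1$. The sequence has the pattern (2.1), and*

$$\|\hat u^{k+1}-\bar u\|=O(\|u^k-\bar u\|^{1+\beta}),\qquad \|\Phi(\hat u^{k+1})\|=O(\varphi_k^{1+\beta/2}). \tag{4.1}$$

*If $\Phi$ is 2-regular at $\bar u$ in the limit direction $\bar v$, then (4.1) holds with $\beta$ replaced by $1$.*

*(b) For all large $k$, the Newton direction is used with $\alpha_k=1$, and convergence is Q-quadratic.*

*(c) The sequence $\{(u^k-\bar u)/\|u^k-\bar u\|\}$ has an accumulation point in $T$.*

The proof rests on four lemmas about a single iteration. We use the coordinates of Section 2, drop the index $k$, and write $u_+=(x_+,z_+)=u+\alpha v$.

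Fix a closed cone $\mathcal C$ with $\mathcal C\cap T=\{0\}$. *In the lemmas, $u\in\mathcal C\setminus\{0\}$ is sufficiently small.* The notation $a\lesssim b$ means $a\le cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. These constants, and those in $O(\cdot)$, depend only on $\Phi$, $\mathcal C$, and the parameters.

Set $r=(\|x\|+\|z\|^2)^{1/2}$. For all small $u$, whether in $\mathcal C$ or not, $\|u\|\le r$ and

$$\Phi(u)=(Ax,0)+\tfrac12\Phi''(0)[z,z]+O(r^2\|u\|). \tag{4.2}$$

By compactness, there are $q>0$ and $\delta_0\in(0,1)$ such that $\|Q(z)\|\ge q\|z\|^2$ whenever $u\in\mathcal C$ and $\|x\|\le\delta_0\|z\|$. For such $u$, the sum of the first two terms in (4.2) has norm $\asymp r^2$. For the other small $u$, we have $\|F(u)\|\gtrsim\|x\|\gtrsim r^2$. Consequently, on $\mathcal C$,

$$\varphi\asymp r^2,\qquad\Delta\asymp r\ell,\qquad \ell\asymp r^{-2\kappa},\qquad r^\beta\lesssim\ell^{-8},\qquad\ell^m\lesssim r^{-1/50}. \tag{4.3}$$

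**Lemma 4.1** *The algorithm does not stop at $u$, and there is $h\in\mathbb R^m$ such that*

$$v=\big(-x+O(\|u\|(\|h\|+r^2)),\ -z/2+h\big), \tag{4.4}$$

$$\|Q'(z)h\|\lesssim r^2(\|h\|+\|u\|). \tag{4.5}$$

*If the iteration backtracks, then $\alpha\|v\|^2\gtrsim r^2$. In all cases, $\alpha\gtrsim\ell^{-2}$, and either $\varphi_+=0$ or*

$$\varphi_+^{-2\kappa}-\varphi^{-2\kappa}\gtrsim1. \tag{4.6}$$

**Proof.** Let $w=-(x,z/2)$. From (4.2) and $\Phi'(u)=\Phi'(0)+\Phi''(0)[u]+O(\|u\|^2)$ we obtain

$$\Phi(u)+\Phi'(u)w=O(r^2\|u\|).$$

By (4.3), $w$ is feasible in (3.2). Hence $u$ is not stationary, $\pi\ge\varphi/2$, and $(e,h)=v-w$ satisfies $\Phi'(u)(e,h)=O(r^2\|u\|)$. Its two block rows read

$$(A+O(\|u\|))e+O(\|u\|)h=O(r^2\|u\|),$$

$$O(\|u\|)e+(Q'(z)+O(r^2))h=O(r^2\|u\|).$$

The first gives (4.4). Substitution into the second gives (4.5).

Near $0$, the remainder in (3.5) is $O(\alpha^2\|v\|^2)$. Rejection of the trial value $\alpha/\theta$ thus implies $\alpha\|v\|^2\gtrsim\pi\gtrsim r^2$. Without backtracking, $\alpha\ge1/2$. Since $\|v\|\lesssim r\ell$, we get $\alpha\gtrsim\ell^{-2}$ in both cases. Therefore $1-\varphi_+/\varphi\gtrsim\varphi^{2\kappa}$, which yields (4.6). ∎

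For $\delta\in(0,\delta_0]$, to be fixed in the next proof, let

$$K=\{u\ne0\mid\|x\|\le\delta\|z\|\},\qquad\omega=\|x\|/\|z\|^2\quad(u\in K).$$

**Lemma 4.2** *Suppose that $u_+\in\mathcal C$.*

*(i) If $u\in K$, then $\|z_+\|\gtrsim\|z\|$.*

*(ii) If the iteration backtracks, then $u_+\in K$ and $\omega_+\lesssim\ell^2$.*

*(iii) If $u\in K$ and the iteration does not backtrack, then $\|x_+\|\lesssim\|x\|/\ell+\|z_+\|^2$, $u_+\in K$, and $\omega_+\lesssim\omega/\ell+1$.*

*(iv) If $u,u_+\notin K$, then $v$ is the Newton direction, $\alpha=1$, and $\|u_+\|\lesssim\varphi_+\lesssim\varphi^2\lesssim\|u\|^2$.*

**Proof.** (i) We have

$$Q'(z)z_+=(2-\alpha)Q(z)+\alpha Q'(z)h.$$

Also $r^2\le2\delta\|z\|$, $\|u\|\le2\|z\|$, and $\alpha\|h\|\le\|z_+\|+\|z\|$. Let $c$ be the constant in (4.5), which does not depend on $\delta$. Then

$$q\|z\|^2\le\|Q'(z)z_+\|+2c\delta\|z\|(\|z_+\|+3\|z\|).$$

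Fixing $\delta$ with $6c\delta\le q/2$ proves (i).

(ii) Since $\varphi_+\le\varphi$, (4.3) gives $r_+\lesssim r$. Thus $\|x\|,\|x_+\|\lesssim r^2$. On the other hand, by Lemma 4.1,

$$\|u_+-u\|\gtrsim r^2/\|v\|\gtrsim r/\ell.$$

It follows that $\|z\|+\|z_+\|\gtrsim r/\ell$. Using (i) if $u\in K$, and $\|z\|\lesssim r^2$ otherwise, we obtain $\|z_+\|\gtrsim r/\ell$. Both claims follow.

(iii) Here $1-\alpha\le1/\ell$. By (i), each of $\|u\|$, $\alpha\|h\|$, and $r^2$ is $O(\|z_+\|)$. So (4.4) gives the bound on $x_+$. Dividing it by $\|z_+\|$ and by $\|z_+\|^2$ gives the other two claims.

(iv) By (ii) there is no backtracking, so $\alpha\ge1/2$. Outside $K$ we have $\|u\|\lesssim\varphi$ and $\|u_+\|\lesssim\varphi_+\le\varphi$. Hence $\|v\|\lesssim\varphi=o(\Delta)$, and $v$ is the Newton direction. Then $\|\Phi(u+v)\|\lesssim\|v\|^2\lesssim\varphi^2$, so the test in Step 3 is passed. ∎

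Call $u$ *aligned* if $u\in K$ and $\omega\le\ell^3$. In that case

$$\|z\|\gtrsim r\ell^{-3/2}\gtrsim r^{1+\beta}. \tag{4.7}$$

Call the iteration a *jump* if $\|h\|>r^{1+\beta}$. Finally, define

$$G=\{u\mid s_{\min}(Q'(z))\ge r^{7/5}\}.$$

This set is a variant of the classical invariant domains in [3, 7].

**Lemma 4.3** *(i) If $u\in G$, then the iteration is not a jump, and $u_+\in G$.*

*(ii) There are $\alpha_0,\omega_0>0$ with the following property. If $u$ is aligned and the iteration is not a jump, then $v$ is the Newton direction, $\alpha\ge\alpha_0$, and*

$$\omega_+\le\chi(\alpha)\,\omega+O\big((1+\omega)^{3/2}r^\beta\big),\qquad\chi(\alpha)=\frac{1-\alpha}{(1-\alpha/2)^2}, \tag{4.8}$$

$$\Phi(u+tv)=(1-t/2)^2\Phi(u)+O\big((\omega+r^\beta)r^2\big),\qquad t\in[0,2]. \tag{4.9}$$

*If also $\omega\le\omega_0$, the iteration does not backtrack.*

The function $\chi$ decreases strictly from $1$ to $0$ on $[0,1]$. By (4.3), the last term of the inequality in (4.8) is $O(\ell^{-3})$.

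**Proof.** (i) By (4.5),

$$\|h\|\lesssim r^3/s_{\min}(Q'(z))\le r^{8/5}, \tag{4.10}$$

so there is no jump. From (4.4) and $1-\alpha\le(1-\alpha/2)^2$,

$$r_+^2\le(1-\alpha/2)^2r^2\big(1+\alpha O(r^{3/5})\big).$$

Since $(1-\alpha/2)^{2/5}\le1-\alpha/5$, it follows that

$$r_+^{7/5}\le(1-\alpha/2)r^{7/5}(1-\alpha/6).$$

On the other hand, $Q'(z_+)=(1-\alpha/2)Q'(z)+\alpha Q'(h)$ gives

$$s_{\min}(Q'(z_+))\ge(1-\alpha/2)r^{7/5}\big(1-\alpha O(r^{1/5})\big).$$

Thus $u_+\in G$.

(ii) By (4.4), for $t\in[0,2]$,

$$u+tv=\big((1-t)x+O(r^{2+\beta}),\ (1-t/2)z+O(r^{1+\beta})\big). \tag{4.11}$$

In particular $\|v\|\lesssim r=o(\Delta)$. Hence $v$ is the Newton direction, and $\alpha\gtrsim1$ by Lemma 4.1.

We have $r^2=(1+\omega)\|z\|^2$, and $r^{1+\beta}/\|z\|=r^\beta(1+\omega)^{1/2}$ is small. So (4.11) with $t=\alpha$ gives (4.8). Applying (4.2) at $u$ and at $u+tv$, and using $\|x\|\le\omega r^2$, gives (4.9).

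For $t=\xi$, (4.9) bounds the ratio of the residuals by $1/4+O(1/\ell+\omega+r^\beta)$. This is below $1-\sigma$ when $\omega$ and $r$ are small. ∎

The next lemma is the key step, and the only one using (R). It says that a jump lands in $G$ unless the stepsize belongs to a very small set.

**Lemma 4.4** *Assume (R). Let $u$ be aligned and the iteration be a jump. There is a set $I\subset[0,1]$, determined by $u$ and $v$, consisting of at most $m$ intervals of total length $O(r^\beta)$, such that*

$$s_{\min}\big(Q'((1-t/2)z+th)\big)\ge r^{11/8}\qquad\text{for all }t\in[0,1]\setminus I. \tag{4.12}$$

*If moreover $u_+\in\mathcal C$, then $\alpha$ comes from Step 4, and $\alpha\notin I$ implies $u_+\in G$. If in addition $m\le2$, then always $\alpha\notin I$.*

**Proof.** Set $a=z/\|z\|$ and $b=h/\|h\|$. Then $\|Q(a)\|\ge q$, and by (4.5) and (4.7),

$$\|Q'(a)b\|\lesssim r^{1-2\beta}. \tag{4.13}$$

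Write $J(sa+tb)=\sum_{j=0}^mc_js^{m-j}t^j$. We claim that $\max_j|c_j|\gtrsim1$ for small $r$. Otherwise, passing to a limit would give unit vectors $a,b$ with $Q(a)\ne0$, $Q'(a)b=0$, and $J=0$ on their span, contrary to (R).

Consider the polynomial

$$P(t)=J((1-t/2)z+th)=\sum_{j=0}^mc_j\|z\|^{m-j}\|h\|^j(1-t/2)^{m-j}t^j.$$

The polynomials $(1-t/2)^{m-j}t^j$ form a basis of those of degree at most $m$. Since $\|z\|,\|h\|\gtrsim r^{1+\beta}$, we obtain

$$\max_{[0,1]}|P|\gtrsim r^{m(1+\beta)}.$$

Define

$$I=\{t\in[0,1]\mid|P(t)|<r^{m(1+2\beta)}\}.$$

This set has at most $m$ components. If its length $|I|$ is positive, the Remez inequality [1, Section 5.1] gives $\max_{[0,1]}|P|\le(4/|I|)^m\sup_I|P|$. Thus $|I|\lesssim r^\beta$.

The matrix in (4.12) has norm $O(r\ell)$. For $t\notin I$, its least singular value is therefore at least a constant times

$$r^{m(1+2\beta)}(r\ell)^{1-m}\gtrsim r^{4/3+1/50}.$$

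As $4/3+1/50<11/8$, this proves (4.12).

Now let $u_+\in\mathcal C$. Lemma 4.2(i) and (4.7) give $\varphi_+\gtrsim\|z\|^2\gtrsim\varphi\ell^{-3}$. This exceeds $\varphi^{3/2}$, so the test in Step 3 has failed. If $\alpha\notin I$, then $u_+\in G$ by (4.12), because $r_+\lesssim r$ and $11/8<7/5$.

For $m=1$, (4.13) contradicts $\|Q(a)\|\ge q$, so there are no jumps from aligned points.

Let $m=2$. Applying $Q'(sa+tb)$ to $a$ and to $b$ gives, for $s,t\ge0$,

$$J(sa+tb)\det(a,b)=4st\det(Q(a),Q(b))+O\big((s+t)^2\|Q'(a)b\|\big).$$

For a limiting pair with $Q'(a)b=0$ and $Q(a)\ne0$, this identity and (R) imply $\det(Q(a),Q(b))\ne0$. By compactness, $|\det(Q(a),Q(b))|\gtrsim1$ for our pairs.

Take $s=(1-\alpha/2)\|z\|$ and $t=\alpha\|h\|$. Then $s,t\lesssim r$, since $\|z_+\|\lesssim r$, and

$$st\gtrsim r^{2+\beta}\ell^{-7/2}\gtrsim r^{2+2\beta}.$$

The error term is $O(r^{3-2\beta})$, which is of smaller order. Thus $|P(\alpha)|\gtrsim r^{2+2\beta}$, and $\alpha\notin I$. ∎

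**Proof of Theorem 4.1.** If (c) fails, the iterates ultimately lie in one of the cones

$$\{u\mid\operatorname{dist}(u,T)\ge\|u\|/n\},\qquad n=1,2,\dots$$

There are countably many of these. It thus suffices to fix one of them as $\mathcal C$, and to consider the event $\Omega$ that the sequence is infinite, converges to $0$, and ultimately lies in $\mathcal C$. On $\Omega$, the lemmas apply for all large $k$.

If only finitely many iterates belong to $K$, then (b) holds by Lemma 4.2(iv). Otherwise, Lemma 4.2(ii), (iii) shows that $u^k\in K$ for all large $k$, with

$$\omega_{k+1}\le\omega_k/2+O(\ell_k^2).$$

Since $\ell_k$ increases to infinity, $u^k$ is aligned for all large $k$.

*There are finitely many jumps.* For $m\le2$, a jump at a sufficiently late iteration lands in $G$ by Lemma 4.4. By Lemma 4.3(i), it is the last one.

Let $m\ge3$, so that $\varepsilon>0$. Let $E_k$ be the event that the first part of Lemma 4.4 applies at $u^k$, with a set $I_k$, and that $\theta^j\xi_k\in I_k$ for some $j\ge0$ with $\theta^j\ge\ell_k^{-3}$. The set $I_k$ is known before $\xi_k$ is drawn. So the conditional probability of $E_k$, given the past, is either zero or at most

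$$\sum_{j:\ \theta^j\ge\ell_k^{-3}}\frac{\ell_k|I_k|}{\varepsilon\theta^j}\lesssim r_k^\beta\ell_k^4\lesssim\ell_k^{-4}. \tag{4.14}$$

On $\Omega$, (4.6) gives $\ell_k^2\gtrsim k$ for large $k$, so these conditional probabilities have a finite sum. By Lévy's form of the Borel–Cantelli lemma [16, Theorem 12.15], almost surely on the event where this sum is finite, only finitely many $E_k$ occur.

Recall that $\alpha_k\gtrsim\ell_k^{-2}$. A sufficiently late jump therefore has $\alpha_k\notin I_k$. It lands in $G$ and is the last one.

*The pattern holds.* Lemma 4.3(ii) now applies for all large $k$. From $\omega_{k+1}\le\chi(\alpha_0)\omega_k+o(1)$ we get $\omega_k\to0$. Hence backtracking ceases, $\alpha_k\to1$, and $r_k/\|z^k\|\to1$. By (4.11),

$$z^{k+1}=(1-\alpha_k/2)z^k+O(\|z^k\|^{1+\beta}).$$

Thus $\|z^{k+1}\|/\|z^k\|\to1/2$. Consecutive vectors $z^k/\|z^k\|$ differ by $O(\|z^k\|^\beta)$, which is summable. Together with $x^k=o(\|z^k\|^2)$, this proves (2.1).

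*Extrapolation accelerates.* The first estimate in (4.1) follows from (4.11) with $t=2$. Next, (4.8) now reads

$$\omega_{k+1}\le o(1)\,\omega_k+O(r_k^\beta).$$

As $r_{k+1}/r_k\to1/2$, this gives $\omega_k=O(r_k^\beta)$. The second estimate follows from (4.9) with $t=2$.

Finally, if $J(\bar v)\neq0$, then $s_{\min}(Q'(z^k))\gtrsim r_k$, and (4.10) gives $h^k=O(r_k^2)$. Then (4.8), (4.9), and (4.11) hold with $\beta$ replaced by $1$, and so does (4.1). ∎

At the generic solutions of Proposition 2.1, case (c) disappears and convergence need not be assumed.

**Theorem 4.2** *Let $T=\{0\}$. Then $\bar u$ has a neighborhood $U$ such that any sequence of either version of Algorithm 3.1 that enters $U$ converges to $\bar u$ or terminates there.*

*If also (R) holds, and $\varepsilon>0$ or $m\le2$, then for every $u^0\in\mathbb R^p$ the following holds almost surely, and always if $m\le2$. An infinite sequence of Algorithm 3.1, without overrelaxation, that has $\bar u$ as an accumulation point satisfies (a) or (b) of Theorem 4.1.*

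**Proof.** Take $\mathcal C=\mathbb R^p$. Choose $R>0$ so that (4.3) and Lemma 4.1 apply for $0<\|u\|<R$, and let

$$U=\{u\mid\|u\|<R,\ \|\Phi(u)\|<\eta\}.$$

Points of $U$ have norm $O(\sqrt\eta)$, and steps from them have length $O(\eta^{1/2-\kappa})$. Since the residual decreases, $U$ is invariant for small $\eta>0$.

Overrelaxation can only lower $\varphi_+$, so (4.6) holds for both versions. Hence the sequence terminates at $0$, or $\varphi_k\to0$ and $u^k\to0$. The second assertion follows from Theorem 4.1. ∎

We turn to overrelaxation. A doubled step may leave any starlike domain of convergence. This does no harm here, since the lemmas hold on a whole neighborhood.

**Theorem 4.3** *Let $T=\{0\}$, assume (R), and let $\varepsilon>0$ or $m\le2$. There is an integer $N$ such that, for every $u^0\in\mathbb R^p$, the following holds almost surely, and always if $m\le2$. If an infinite sequence of the overrelaxed version has $\bar u$ as an accumulation point, then it converges to $\bar u$, and*

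$$\varphi_{k+N}\le\varphi_k^{1+\kappa/2}\qquad\text{for all large }k.$$

*In particular, $\{u^k\}$ converges with R-order greater than one.*

**Proof.** Convergence follows from Theorem 4.2. Take $\mathcal C=\mathbb R^p$. Estimates (4.6) and (4.14) are not affected by overrelaxation. We may therefore assume that $\alpha_k\notin I_k$ at all sufficiently late jumps from aligned points.

Call an iteration *fast* if $\varphi_{k+1}\le\varphi_k/\sqrt{\ell_k}$. Then $\varphi_{k+1}\le\varphi_k^{1+\kappa/2}$. Since the residual is monotone, it suffices to bound the length of a sufficiently late run of iterations none of which is fast.

Consider such a run, of length $N$. No doubled step is taken in it, and the case of Lemma 4.2(iv) does not occur. So all its iterates after the first lie in $K$. If an iteration of the run starts in $K$ and does not backtrack, then Lemma 4.2(iii) gives

$$\|x_+\|\lesssim r^2/\ell+\|z_+\|^2\lesssim r_+^2/\sqrt\ell+\|z_+\|^2,\qquad\text{whence }\omega_+\lesssim1. \tag{4.15}$$

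Together with Lemma 4.2(ii), this shows that all iterates after the second are aligned. By Lemmas 4.4 and 4.3(i), at most one jump starts from these. The run thus contains at least $(N-3)/2$ consecutive iterations covered by Lemma 4.3(ii).

After the first of these iterations, $\omega\lesssim1$. If it does not backtrack, this is (4.15). If it does, then

$$r^2\lesssim\|v\|^2\lesssim\|z\|^2+r^{2+2\beta}.$$

So $\omega\lesssim1$ already before the iteration, and (4.8) applies.

By (4.8), after a bounded number of further iterations we have $\omega\le\omega_0$, and this persists. From then on there is no backtracking, so $\chi(\alpha)\lesssim1/\ell$. If $j$ is such an index, two applications of (4.8) give $\omega_{j+2}\lesssim\ell_j^{-2}$.

An iteration that is not fast satisfies $\ell_+\le\ell^{1+\kappa/2}$. Hence $\omega_{j+2}\lesssim\ell_{j+2}^{-7/4}$. At the index $j+2$, (4.9) therefore yields

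$$\|\Phi(u+2v)\|\lesssim\varphi\ell^{-7/4},\qquad\text{while}\qquad\|\Phi(u+\alpha v)\|/\ell>\varphi\ell^{-3/2}.$$

So (3.4) holds, a contradiction. This bounds the length of the run by a constant. The assertion on the R-order follows from $\|u^k\|\lesssim\sqrt{\varphi_k}$. ∎

Suppose that every solution of (1.1) is nonsingular, or satisfies (S), (R), and $T=\{0\}$. Then the solutions are isolated, and hence countable. Take $\kappa\le1/(100p)$ and $\varepsilon>0$. From any starting point, almost surely, an infinite sequence of the overrelaxed version either converges to a solution with R-order greater than one, or can accumulate only at stationary points of the residual that are not solutions.

**Remark 4.1** Randomness can be removed in any corank. Let $\varepsilon>0$. In Step 4, backtrack from each of the $p+1$ values $1-i\varepsilon/(p\ell_k)$, $i=0,\dots,p$, and keep a resulting point at which $s_{\min}(\Phi')$ is largest. Then the conclusions of Theorems 4.1–4.3 always hold.

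To see this, consider a jump from an aligned point. The $p+1$ resulting stepsizes are all $\gtrsim\ell^{-2}$, and their mutual distances are $\gtrsim\ell^{-3}$. The set $I$ consists of at most $m\le p$ intervals of length $O(\ell^{-8})$, so one of the stepsizes avoids it.

At any candidate point $(x',z')$, the Schur complement of $F_x$ in $\Phi'$ is $Q'(z')+O(r^2\ell^2)$. Its least singular value is comparable to that of $\Phi'$. By (4.12), the selected point thus has $s_{\min}(Q'(z_+))\gtrsim r^{11/8}$, and lies in $G$ if it lies in $\mathcal C$. This was the only purpose of randomization in the proofs.

## 5 Examples

In all examples $\bar u=0$. The first shows that Theorem 4.2 fails for the algorithm of [5].

**Example 5.1** Given $\tau>0$ in (3.1), let $\nu=4+2\tau$, $\mu=\nu+1$, and

$$\Phi(s,t)=(s^2+\mu t^2,\ t^2+s^3).$$

Here $m=2$, $T=\{0\}$, and $J=4st$, so (R) holds. For small $s_0>0$, consider the open set

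$$W=\{(s,t)\mid0<s<s_0,\ |t|<s^\nu\}.$$

For $t=0$, equation (1.2) has no solution. At the other points of $W$, the second component of the Newton direction is

$$\frac{s^3}{2t(2-3\mu s)}-\frac t2.$$

Its modulus is at least $s^{-1-2\tau}/5$, while $\|\Phi\|\ge s^2$. Hence (3.1) fails throughout $W$, and a gradient step is taken.

The Hessian of $\frac12\|\Phi\|^2$ is $O(s^2)$, so the unit stepsize is accepted, and

$$s_+=s(1-2s^2+O(s^4)),\qquad t_+=t(1-2\mu s^2+O(s^3)).$$

Since $\mu>\nu$, the set $W$ is invariant. Moreover, $s_+^{-2}=s^{-2}+4+O(s^2)$. Thus $\|u^k\|\sim1/(2\sqrt k)$ for every starting point in $W$.

The next example shows that $\varepsilon=0$ cannot be allowed for $m=3$.

**Example 5.2** With indices taken modulo $3$, let

$$\Phi_j(u)=u_j(u_j+3u_{j+1})+u_{j-1}^2(u_{j-1}+6u_j),\qquad j=1,2,3.$$

If $Q(u)=0$ and $u_j\ne0$, then $u_{j+1}=-u_j/3$. Going around the cycle gives a contradiction, so $T=\{0\}$. Further,

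$$J(u)=\prod_{j=1}^3(2u_j+3u_{j+1})+27u_1u_2u_3.$$

To verify (R), we show that $J$ vanishes on no plane through $0$. Let $e_j$ be the coordinate vectors, and let $d_j=3e_j-2e_{j+1}$. The zeros of $J$ in $\operatorname{span}\{e_j,e_{j+1}\}$ are the multiples of $e_j$, $e_{j+1}$, and $d_j$. A plane of zeros containing $e_j$ would therefore be $\operatorname{span}\{e_j,d_{j+1}\}$, but on this plane $J=27u_1u_2u_3\not\equiv0$. A plane of zeros containing no $e_j$ would contain $d_1,d_2,d_3$, which are independent.

At $se_1$, $s\ne0$, we have $\Phi=(s^2,s^3,0)$. The Jacobian has rows $(2s,3s,0)$, $(3s^2,6s^2,0)$, and $(0,0,3s)$, so it is nonsingular. The Newton direction is $(-s,s/3,0)$. By symmetry, the Newton sequence is

$$se_1,\quad (s/3)e_2,\quad(s/9)e_3,\quad(s/27)e_1,\quad\dots$$

Each step reduces the residual at least ninefold. For small $s$, this sequence is therefore generated by Algorithm 3.1 with $\varepsilon=0$. Its ratio is $1/3$, its directions do not converge, and $\|\hat u^{k+1}\|>\|u^k\|$.

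For $m=3$, condition (R) cannot be replaced by the assumption of Theorem 2.1, even with randomization.

**Example 5.3** Let $\Phi(u)=(u_1^2+u_2^2,\ u_1^3+u_3^2,\ u_1u_3)$. Then $T=\{0\}$, and $J=4u_2u_3^2\not\equiv0$. Run Algorithm 3.1 with $\varepsilon>0$ and $\kappa\le1/300$ from a small $u^0$ with $u_1^0\neq0$ and $u_3^0=0$. By the first part of Theorem 4.2, the iterates converge to $0$.

At points with $u_1\ne0=u_3$, every solution of (3.2) has $v_3=0$. The test in Step 3 fails, by Lemma 4.2(i). So almost surely $u_1^k\ne0=u_3^k$ for all $k$.

Newton directions at such points have $v_1=-u_1/3$. Either (a) or (b) would thus give $u_1^{k+1}/u_1^k\to2/3$, which is incompatible with the rates they assert. Case (c) is void.

Finally, cases (b) and (c) of Theorem 4.1 do occur.

**Example 5.4** For $\Phi(s,t)=(s+s^2,\ t^2-st)$, we have $m=1$, $T=\{0\}$, and (R) holds. From $(s,0)$ with small $s\ne0$, the next iterate is $(s^2/(1+2s),0)$. This is case (b).

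For $\Phi(s,t)=(s^3+t^2,\ st)$, we have $m=2$, $J=-2t^2$, and $T=\{t=0\}$, and (R) holds. On the half-line $s>0$, $t=0$, Algorithm 3.1 takes $v=(-\min\{s/3,\Delta\},0)$. The iterates stay on this half-line and converge to $0$ by Theorem 3.1. This is case (c).

The basic Newton method also loses the pattern for the latter mapping, and does so on an open set. With $\zeta=t^2/s^3$, it gives

$$s_+=\frac{2-\zeta}{3-2\zeta}\,s,\qquad\zeta_+=\frac{(1-\zeta)^2(3-2\zeta)}{(2-\zeta)^3}\,\zeta.$$

For $s>0$ and $\zeta<1/2$ we have $\zeta_+\le8\zeta/9$, so the iterates converge tangentially to $T$ with ratio $2/3$. On the half-line, the bound $\Delta_k$ ultimately rejects these Newton directions. Thus, in case (c), Algorithm 3.1 can be slower than the basic method.
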